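# An Effective Characterization of List Language Identification in the Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

A $k$-list identifier reads an enumeration of an unknown language from a known collection and makes $k$ guesses at each step. It succeeds if, from some point on, one of its guesses is always right. Charikar, Pabbaraju and Tewari showed that such an identifier exists exactly when the collection satisfies a recursive tell-tale condition, the $k$-Angluin condition. Their identifier is an arbitrary function, whereas Angluin's theorem for $k=1$ is about algorithms.

We strengthen their theorem to a characterization at every level of computational power. For any oracle $X$ that decides membership in the collection, an $X$-computable $k$-list identifier exists if and only if $X$ can enumerate tell-tales that overlap at most $k$ times. We then determine exactly how much computation the $k$-Angluin condition requires. An oracle $X$ suffices for all uniformly decidable collections satisfying the condition if and only if $X'\ge_T\emptyset^{(2k)}$. With any weaker oracle, one fixed such collection cannot be identified with lists of any fixed finite size. We also obtain the exact thresholds when inclusion is decidable and when guesses may be arbitrary grammars, show that the condition is $\Pi_{2k+2}$-complete, and make the known statistical rates effective.

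## 1 Introduction

Gold [Gol67] proposed identification in the limit as a model of learning a language from positive examples. A collection $\mathcal C=(L_1,L_2,\dots)$ is known in advance, and the strings of one of its members arrive in an adversarial order. After each string the learner guesses an index, and only finitely many guesses may be wrong.

Angluin [Ang80] characterized the uniformly decidable collections, or *indexed families*, that an algorithm can identify. Her criterion has two parts. Each language must have a finite *tell-tale* subset that lies in none of its proper sublanguages in $\mathcal C$, and there must be a procedure that enumerates these tell-tales. She also showed that the second part cannot be dropped.

Charikar, Pabbaraju and Tewari [CPT25] allowed the learner a list of $k$ guesses. Their main theorem says that a successful $k$-list identifier exists if and only if $\mathcal C$ satisfies the *$k$-Angluin condition*, which nests the tell-tale requirement $k$ levels deep. This extends the first part of Angluin's criterion. They explicitly leave aside the computational power of the identifier.

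For a single guess, little is lost by doing so. Tell-tales that merely exist are enough for an algorithm that can test inclusion between languages (see [KMV25]). They are also enough for an algorithm that may guess arbitrary grammars [BCJ99]. This leads to two questions. Which collections can an algorithm identify with $k$ guesses? And how far is the $k$-Angluin condition from guaranteeing such an algorithm? We answer both exactly. In particular, both of the single-guess facts above fail as soon as $k=2$.

### 1.1 Main Results

An *assignment* gives each index $i$ a finite set $T_i\subseteq L_i$. Index $i$ *covers* a language $L$ if $T_i\subseteq L\subseteq L_i$. The assignment has *overlap at most $k$* if, for each $L\in\mathcal C$, the indices covering $L$ represent at most $k$ distinct languages. Overlap $1$ is Angluin's tell-tale requirement.

**Theorem 1 (Effective Characterization).** *Let $\mathcal C$ be a countable collection, let $X$ be an oracle that decides membership in $\mathcal C$, and let $k\ge1$. The following are equivalent.*

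- *(a) An $X$-computable $k$-list identifier identifies $\mathcal C$ in the limit.*
- *(b) $\mathcal C$ has an $X$-enumerable assignment of overlap at most $k$.*
- *(c) $\mathcal C$ is a union of $k$ subcollections, each identified in the limit by an $X$-computable identifier making one guess.*

The case $k=1$, $X=\emptyset$ is Angluin's theorem. An assignment of overlap at most $k$ exists exactly when the $k$-Angluin condition holds (Proposition 11), and any given function is computable from some oracle. So letting $X$ vary recovers both the characterization and the stratification theorem of [CPT25].

Our central result identifies the oracles for which the $k$-Angluin condition itself is the right criterion. Here $X'$ is the halting problem relative to $X$, and $\emptyset^{(n)}$ is the $n$-th iterate of the halting problem.

**Theorem 2 (Exact Cost of the $k$-Angluin Condition).** *For every $k\ge1$ and every oracle $X$, the following are equivalent.*

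- *(a) $X'\ge_T\emptyset^{(2k)}$.*
- *(b) Every indexed family satisfying the $k$-Angluin condition is identified by an $X$-computable $k$-list identifier.*
- *(c) Every such family is identified by an $X$-computable $K$-list identifier, for some finite $K$.*

*If (b) and (c) are restricted to families with decidable inclusion, the same holds with $2k-1$ in place of $2k$. In each version, a single family refutes (c) for all $X$ that violate (a).*

Thus the identifier of [CPT25] can always be taken computable in $\emptyset^{(2k-1)}$, while $\emptyset^{(2k-2)}$ does not suffice however long the list is. Each level of the condition costs exactly two jumps.

We next let the guesses be arbitrary programs that enumerate languages, which we call *grammars*. This freedom is worth exactly the halting oracle.

**Theorem 3 (Grammars as Guesses).** *For indexed families, Theorems 1 and 2 hold for $X$-computable grammar identifiers, once $X$ is replaced by $X\oplus\emptyset'$ in Theorem 1(b) and in Theorem 2(a).*

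For $k=1$ and $X=\emptyset$, the threshold reads $\emptyset''\ge_T\emptyset''$, which recovers the result of [BCJ99]. For $k=2$ we obtain a computable sequence of finite automata whose languages satisfy the $2$-Angluin condition, but which no algorithm identifies with any fixed number of guesses, even using grammars.

The same construction shows that no arithmetical criterion with fewer quantifier alternations is equivalent to the $k$-Angluin condition.

**Theorem 4 (Complexity of the Condition).** *The set of programs that decide an indexed family satisfying the $k$-Angluin condition is $\Pi_{2k+2}$-complete. Hardness holds even under the promise that the family either satisfies this condition or violates the $K$-Angluin condition for every $K$.*

Finally, the dichotomy of [CPT25] for i.i.d. examples holds at each level of computational power. A distribution is *valid* for $L$ if its support is exactly $L$.

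**Theorem 5 (Effective Rates).** *Let $X$ decide membership in $\mathcal C$. If the conditions of Theorem 1 hold, then some $X$-computable $k$-list identifier has error probability at most $c_1e^{-c_2t}$ after $t$ samples, for every $L\in\mathcal C$ and valid $\mathcal D$. Here $c_1,c_2>0$ depend on $L$ and $\mathcal D$. If the conditions fail, then for every $X$-computable $k$-list identifier there are $L\in\mathcal C$ and a valid $\mathcal D$ for which the error probability has limit superior at least $1/(k+1)$.*

### 1.2 Other Related Work

**Lists and teams.** The closest work is [CPT25]. Mehrotra, Saberi, Velegkas and Yi [MSVY26] have since characterized list identification from a number of distinct examples that is independent of their order. That requirement concerns data rather than computation.

Condition (c) of Theorem 1 is a form of team learning [Smi82, JS96]. For teams, Fulk's normal form [Ful90] is known to make the successful member independent of the enumeration, and the implication from (a) to (c) is in that spirit. Teams and probabilistic learners for indexed families are studied in [TZ95, Mey97]. We are not aware of earlier versions of Theorems 2–4 for $k\ge2$, or of the overlap criterion. The term "tell-tale assignment" is used for the case of overlap $1$ in [MPVZ26].

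**Oracles and index sets.** Adleman and Blum [AB91] showed that the oracles that learn all computable functions in the limit are those with $X'\ge_T\emptyset''$. The equivalence of (a) and (b) in Theorem 2 for $k=1$ is the analogous statement for tell-tales, and we claim no novelty for that case. Beros [Ber14] classified the index sets of computably learnable, uniformly enumerable families.

**Borrowed ideas.** Locking sequences are due to Blum and Blum [BB75]. Coding jumps into upper bounds on witnesses is standard in computability theory. The pattern of two jumps per level is familiar from Cantor–Bendixson derivatives [CCS+86]. Our grammar identifier guards against overgeneralization with an intersection of consistent languages, an idea related to [BCJ99] and to the critical languages of [KM24]. The voting argument for rates follows [Ang88, Pit89, CPT25].

## 2 Overview of Techniques

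**Characterization.** Given tell-tales of overlap $k$, the identifier lists the first $k$ consistent languages whose tell-tales have appeared. Conversely, a successful identifier can be *locked* onto any language $L_i$: some finite input forces $L_i$ to stay on the list as long as the data remain inside $L_i$. We build $T_i$ from locking sequences that extend those already chosen for earlier indices. Then all languages covering a given $L$ can be locked at the same time, so there are at most $k$ of them.

**Two jumps per level.** The basic gadget is the following.

**Example 6.** For $M\subseteq\mathbb N$, take the collection consisting of $\mathbb N$ and the sets $\mathbb N\setminus\{m\}$ for $m\in M$. A tell-tale for $\mathbb N$ must contain $M$. So one exists exactly when $M$ is finite, and any tell-tale reveals an upper bound on $M$.

The statement "$M$ is infinite" has two quantifiers. We nest the gadget in a tree so that each level of the $k$-Angluin condition absorbs two quantifiers of an arithmetical sentence. At the top level, each node asks a question about $\emptyset^{(2k)}$, and its tell-tale should bound the witness for the answer.

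**Defeating longer lists.** An identifier with spare guesses can afford to underestimate a witness, at the price of one extra guess. We therefore make the tree infinitely deep and make every question available again after each step. An assignment that does not compute $\emptyset^{(2k)}$ then errs again and again along one branch, and its overlap is infinite. The difficulty is that this infinite tree must still satisfy the condition with only $k$ levels. For this, every node carries $k$ sentences, inherited by its descendants. A false sentence at level $r$ limits the whole subtree to $r-1$ levels.

**Roadmap.** Section 3 fixes notation, and Section 4 relates overlap to the $k$-Angluin condition. Sections 5 and 6 prove Theorem 1. Section 7 proves Theorems 2 and 4. Sections 8 and 9 treat grammars and rates.

## 3 Preliminaries

Strings are identified with elements of $\mathbb N=\{1,2,\dots\}$, and $[n]=\{1,\dots,n\}$. Languages in a collection $\mathcal C=(L_1,L_2,\dots)$ are non-empty and may be repeated. An oracle *decides* $\mathcal C$ if it computes the relation $x\in L_i$. The collection is an *indexed family* if this relation is computable. It has *decidable inclusion* if the relation $L_i\subseteq L_j$ is computable as well.

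An *enumeration* of $L$ is an infinite sequence $x_1,x_2,\dots$ whose set of entries is $L$. We write $S_t=\{x_1,\dots,x_t\}$, and $L^*$ for the set of finite sequences over $L$.

An index $i$ is *first* if $L_j\neq L_i$ for all $j<i$. It is *$t$-first* if $L_j\cap[t]\ne L_i\cap[t]$ for all $j<i$. A $t$-first index is first, and a first index is $t$-first for all large $t$.

**Definition 7 (List Identification).** A *$k$-list identifier* is a function $\mathcal A:\mathbb N^*\to\mathbb N^k$. A list *names* $L$ if it has an entry $i$ with $L_i=L$. The identifier *identifies* a collection if, for every language $L$ in it and every enumeration of $L$, the list $\mathcal A(x_1,\dots,x_t)$ names $L$ for all large $t$.

For a *grammar identifier*, a list names $L$ if it has an entry $e$ with $W_e=L$. Here $W_e$ is the set enumerated by the $e$-th program, which has no oracle.

**Definition 8 (The $k$-Angluin Condition [CPT25]).** Let $\Psi(L_i,0)$ be false. For $r\ge1$, call a finite $T\subseteq L_i$ an *$r$-witness* for $L_i$ if $\Psi(L_j,r-1)$ holds whenever $T\subseteq L_j\subsetneq L_i$. Let $\Psi(L_i,r)$ say that an $r$-witness exists. The *$k$-Angluin condition* is that $\Psi(L_i,k)$ holds for all $i$.

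By induction, $\Psi(L_i,r)$ implies $\Psi(L_i,r+1)$.

We use the following standard facts [Soa87]. Here $\Sigma_n$ and $\Pi_n$ are the levels of the arithmetical hierarchy, and $\Pi_0$ means primitive recursive.

- **Post's theorem.** The set $\emptyset^{(n)}$ is $\Sigma_n$. The oracle $Z^{(n)}$ decides every relation that is $\Sigma_n$ or $\Pi_n$ relative to $Z$. Every $\Pi_2$ relation is $\Pi_1$ relative to $\emptyset'$.
- **The Limit Lemma.** A function is $Z'$-computable if and only if it is the pointwise limit of a uniformly $Z$-computable sequence of functions.
- **Closure.** The $\Pi_n$ formulas are effectively closed under conjunction, disjunction and bounded quantification.

## 4 The Overlap Condition

**Definition 9 (Effective Assignments).** An assignment $T=(T_i)$ is *$Z$-enumerable* if $\{(i,x):x\in T_i\}$ is computably enumerable relative to $Z$. It is *$Z$-computable* if $Z$ computes from $i$ the complete list of elements of $T_i$.

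**Lemma 10.** *Let $Z$ decide $\mathcal C$. Then $\mathcal C$ has a $Z$-enumerable assignment of overlap at most $k$ if and only if it has a $Z'$-computable one.*

*Proof.* If $T$ is $Z$-enumerable, then $Z'$ can find a stage after which nothing more enters the finite set $T_i$.

Conversely, let $T$ be $Z'$-computable. By the Limit Lemma, there are uniformly $Z$-computable finite sets $T_{i,s}$ that equal $T_i$ for all large $s$. The sets $\widetilde T_i=L_i\cap\bigcup_sT_{i,s}$ are finite and $Z$-enumerable, and they contain $T_i$. Enlarging tell-tales cannot increase the overlap. ∎

**Proposition 11 (Overlap and the $k$-Angluin Condition).** *A collection $\mathcal C$ satisfies the $k$-Angluin condition if and only if it has an assignment of overlap at most $k$. If $Z$ decides $\mathcal C$, the assignment can be chosen $Z^{(2k)}$-computable. If $Z$ also decides inclusion, it can be chosen $Z^{(2k-1)}$-computable.*

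*Proof.* Suppose the condition holds, and let $\rho(i)\in[k]$ be the least $r$ with $\Psi(L_i,r)$. Let $T_i$ consist of a $\rho(i)$-witness for $L_i$, together with an element of $L_i\setminus L_j$ for each $j<i$ with $L_i\not\subseteq L_j$.

Suppose $i<j$ both cover $L$, and $L_i\ne L_j$. Since $T_j\subseteq L\subseteq L_i$, the added elements force $L_j\subseteq L_i$. Hence $T_i\subseteq L\subseteq L_j\subsetneq L_i$, which gives $\rho(j)<\rho(i)$. So the overlap is at most $k$.

We now count quantifiers relative to $Z$. The relation $T\subseteq L_j\subsetneq L_i$ is a conjunction of a $\Pi_1$ and a $\Sigma_1$ relation. By induction on $r$, being an $r$-witness is $\Pi_{2r}$, and $\Psi(L_i,r)$ is $\Sigma_{2r+1}$. Thus $Z^{(2k)}$ finds $\rho(i)$ by testing the values $r<k$, finds a witness by search, and finds the added elements. If $Z$ decides inclusion, the two bounds become $\Pi_{2r-1}$ and $\Sigma_{2r}$, and $Z^{(2k-1)}$ suffices.

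For the converse, fix any assignment $T$. We prove the following by induction on $r$. *If $\Psi(L_i,r)$ fails and $S\subseteq L_i$ is finite, then some $L\in\mathcal C$ containing $S$ is covered by $r+1$ indices whose languages are distinct subsets of $L_i$.*

For $r=0$, take $L=L_i$. For $r\ge1$, the set $S\cup T_i$ is not an $r$-witness. So there is $L_j$ with $S\cup T_i\subseteq L_j\subsetneq L_i$ for which $\Psi(L_j,r-1)$ fails. Apply the inductive hypothesis to $L_j$ and $S\cup T_i$. The resulting $L$ is also covered by $i$, and $L_i$ differs from every subset of $L_j$. Taking $r=k$ shows that if the condition fails, then every assignment has overlap greater than $k$. ∎

## 5 Upper Bound

Let $X$ decide $\mathcal C$, and let $T$ be an $X$-enumerable assignment of overlap at most $k$. Write $T_i^t$ for the part of $T_i$ enumerated within $t$ steps. Call an index $i\le t$ *active at time $t$* if
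$$i\text{ is }t\text{-first}\qquad\text{and}\qquad T_i^t\subseteq S_t\subseteq L_i .$$
For $r\in[k]$, let $\mathcal A_r$ output the $r$-th smallest active index, or $1$ if there is none. Each $\mathcal A_r$ is $X$-computable.

For $L\in\mathcal C$ with first index $z$, let $B(L)$ be the set of first indices $i\le z$ that cover $L$. Its largest element is $z$, and $1\le|B(L)|\le k$.

**Claim 12 (Active Indices Stabilize).** *There are a time $t_0$ and a finite $G\subseteq L$ such that, whenever $t\ge t_0$ and $G\subseteq S_t\subseteq L$, the active indices in $[z]$ are exactly the elements of $B(L)$.*

*Proof.* Choose $t_0\ge z$ so that, for all $t\ge t_0$ and $i\le z$, we have $T_i^t=T_i$, and $i$ is $t$-first if it is first. Let $G$ consist of the sets $T_i$ for $i\in B(L)$, together with an element of $L\setminus L_i$ for each $i\le z$ with $L\not\subseteq L_i$.

Every $i\in B(L)$ is then active. Conversely, an active $i\le z$ is first and satisfies $T_i\subseteq S_t\subseteq L$. It also satisfies $G\subseteq L_i$, which forces $L\subseteq L_i$. So $i\in B(L)$. ∎

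**Theorem 13 (Upper Bound and Stratification).** *In Theorem 1, (b) implies (c), and (c) implies (a).*

*Proof.* Let $\mathcal C_r=\{L\in\mathcal C:|B(L)|=r\}$ for $r\in[k]$. These subcollections partition $\mathcal C$. By Claim 12, on every enumeration of $L\in\mathcal C_r$, the identifier $\mathcal A_r$ converges to the first index of $L$. This gives (c). Running the $k$ identifiers of (c) side by side gives (a). ∎

## 6 Lower Bound

We treat both kinds of identifier together. Let $\mathcal A$ be an $X$-computable $k$-list identifier that identifies $\mathcal C$, where one of the following holds.

- $\mathcal A$ outputs indices of $\mathcal C$, and $X$ decides $\mathcal C$. In this case put $Z=X$.
- $\mathcal A$ is a grammar identifier, and $\mathcal C$ is an indexed family. In this case put $Z=X\oplus\emptyset'$.

A sequence $\sigma\in L_i^*$ *locks* $i$ if $\mathcal A(\sigma\tau)$ names $L_i$ for every $\tau\in L_i^*$.

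**Claim 14 (Locking).** *Every $\pi\in L_i^*$ has an extension that locks $i$. Moreover, $Z'$ computes such an extension $\lambda(i,\pi)$.*

*Proof.* Suppose no extension of $\pi$ locks $i$. Starting from $\pi$, alternate two steps. First append the next string of a fixed enumeration of $L_i$. Then append some $\tau\in L_i^*$ after which the list does not name $L_i$. This produces an enumeration of $L_i$ on which $\mathcal A$ fails infinitely often, a contradiction.

The relation $L_j=L_i$ is $\Pi_1$ relative to $X$. In the grammar case, the relation $W_e=L_i$ is $\Pi_2$, hence $\Pi_1$ relative to $\emptyset'$. In both cases "$\sigma$ locks $i$" is $\Pi_1$ relative to $Z$. So $Z'$ can search for an extension that locks $i$. ∎

**Theorem 15 (Lower Bound).** *$\mathcal C$ has a $Z'$-computable assignment of overlap at most $k$.*

*Proof.* Let $\Lambda_0$ contain only the empty sequence. For $i\ge1$, define the finite sets
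$$N_i=\{\lambda(i,\pi):\pi\in\Lambda_{i-1}\cap L_i^*\},\qquad \Lambda_i=\Lambda_{i-1}\cup N_i .$$
Let $T_i$ be the set of strings occurring in members of $N_i$. This is a $Z'$-computable assignment.

Suppose $i_1<\dots<i_m$ all cover $L$. Let $\sigma_0$ be empty and let $\sigma_a=\lambda(i_a,\sigma_{a-1})$. We check by induction that $\sigma_a$ is defined and lies in $\Lambda_{i_a}\cap L^*$. Indeed, $\sigma_{a-1}$ lies in $\Lambda_{i_a-1}$ and in $L^*\subseteq L_{i_a}^*$. So $\sigma_a\in N_{i_a}$, and its strings lie in $T_{i_a}\subseteq L$.

For each $a$, the sequence $\sigma_m$ extends $\sigma_a$ by strings of $L\subseteq L_{i_a}$. Hence the single list $\mathcal A(\sigma_m)$ names all of $L_{i_1},\dots,L_{i_m}$. At most $k$ of these languages are therefore distinct. ∎

By Lemma 10, this shows that (a) implies (b), which completes the proof of **Theorem 1**.

## 7 The Cost of the $k$-Angluin Condition

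### 7.1 A Tree of Languages

Fix $\varepsilon\in\{0,1\}$ and $\ell\ge1$. The choice $\varepsilon=0$ will give decidable inclusion. A *level-$r$* formula is a $\Pi_{2r-2+\varepsilon}$ formula.

A level-$1$ sentence can be written as $\forall s\,\vartheta(s)$ with $\vartheta$ decidable, where the quantifier is a dummy if $\varepsilon=0$. A *counterexample* is an $s$ for which $\vartheta(s)$ fails.

For $r\ge2$, a level-$r$ sentence has the form $\varphi=\forall x\,\exists z\,\psi(x,z)$ with $\psi$ of level $r-1$. Let $\varphi[m,y]$ be a level-$(r-1)$ sentence, obtained effectively, that is equivalent to $\forall x\le m\ \exists z\le y\ \psi(x,z)$. Then:

- **(P1)** If $\varphi$ is true, then for every $m$, the sentence $\varphi[m,y]$ is true for all large $y$.
- **(P2)** If $\varphi$ is false, there is $m_0$ such that $\varphi[m,y]$ is false for all $m>m_0$ and all $y$.

The construction takes as input two level-$\ell$ formulas $R(q)$ and $P(q,m)$.

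**Nodes.** The roots are the one-term sequences $(q)$ with $q\in\mathbb N$. The children of a node $\alpha$ are the sequences $\alpha^\frown(m,y,q')$ with $m,y,q'\in\mathbb N$. Such a child is at *distance* $m$. We write $q(\alpha)$ for the last entry of $\alpha$. Descendants are always proper.

**Labels.** Each node $\alpha$ has labels $\varphi_1(\alpha),\dots,\varphi_\ell(\alpha)$, where $\varphi_r(\alpha)$ is a level-$r$ sentence. A root $(q)$ has top label $R(q)$, and its other labels are trivially true. For a child $\beta=\alpha^\frown(m,y,q')$, set
$$\varphi_\ell(\beta)=\varphi_\ell(\alpha)\wedge P(q(\alpha),m),\qquad \varphi_r(\beta)=\varphi_r(\alpha)\wedge\varphi_{r+1}(\alpha)[m,y]\quad(r<\ell).$$
The labels of $\beta$ do not depend on $q'$. A label that is false at a node is false at all its descendants. Call $\alpha$ *live* if $\varphi_1(\alpha)$ is true, and *sound* if all its labels are true.

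**Languages.** Computably identify the set $E$ of even numbers with the set of all symbols $v(\alpha)$ and $u(\alpha,m)$. Likewise identify the odd numbers with the symbols $w(\alpha,s)$. For a root $\alpha$, put $F_\alpha=\{v(\alpha)\}$. For a child $\beta$ of $\alpha$ at distance $m$, put
$$F_\beta=F_\alpha\cup\{u(\alpha,m),v(\beta)\}.$$
The language of a node is
$$L_\alpha=(E\setminus F_\alpha)\cup\{w(\alpha,s): s\text{ is the least counterexample to }\varphi_1(\alpha)\}.$$
The second set is empty exactly when $\alpha$ is live.

These languages form an indexed family, uniformly in $R$ and $P$. Each is a finite variant of $E$, so it is regular when numbers are written in unary. If $\varepsilon=0$, the finite difference from $E$ is computable from $\alpha$. In that case automata for the languages can be computed, and inclusion is decidable.

Give *weight* $m$ to each $u(\alpha,m)$, and to $v(\beta)$ when $\beta$ is a child at distance $m$. All other strings have weight $0$. Let $\|S\|$ be the largest weight in a finite set $S$, with $\|\emptyset\|=0$.

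**Claim 16 (Structure).**

1. *If $L_\gamma\subseteq L_\alpha$ and $\gamma\ne\alpha$, then $\gamma$ is a live descendant of $\alpha$. In particular, distinct nodes have distinct languages.*
2. *If the path from $\alpha$ to a descendant $\gamma$ begins with a child at distance $m$, then $u(\alpha,m)\in L_\alpha\setminus L_\gamma$.*
3. *If $\alpha$ is not live, then $\Psi(L_\alpha,1)$ holds.*

*Proof.* For (1), $v(\alpha)\notin L_\alpha$ gives $v(\alpha)\in F_\gamma$, so $\gamma$ descends from $\alpha$. If $\gamma$ were not live, its string $w(\gamma,s)$ would lie outside $L_\alpha$. Part (2) is immediate from the definition of the sets $F$. For (3), the string $w(\alpha,s)\in L_\alpha$ lies in no other language, so it forms a $1$-witness. ∎

**Claim 17 (False Labels Limit the Depth).** *Let $r\in[\ell]$. If $\alpha$ is live and $\varphi_r(\alpha)$ is false, then $\Psi(L_\alpha,r-1)$ holds.*

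*Proof.* We use induction on $r$. For $r=1$ the hypothesis is contradictory, so there is nothing to prove.

Let $r\ge2$. Take $m_0$ from (P2) for $\varphi_r(\alpha)$, and let $T=\{u(\alpha,m):m\le m_0\}\subseteq L_\alpha$. Suppose $T\subseteq L_\gamma\subsetneq L_\alpha$. By Claim 16, $\gamma$ is a live descendant of $\alpha$, reached through a child at distance greater than $m_0$. The label $\varphi_{r-1}$ is false at that child, and hence at $\gamma$. By induction, $\Psi(L_\gamma,r-2)$ holds. So $T$ is an $(r-1)$-witness for $L_\alpha$. ∎

**Claim 18 (Sound Children).** *Suppose $\alpha$ is sound and $P(q(\alpha),m)$ is true. Then there is $y$ such that $\beta=\alpha^\frown(m,y,q')$ is sound for every $q'$. Each such $L_\beta$ is obtained from $L_\alpha$ by deleting two strings of weight $m$.*

*Proof.* By (P1), a large enough $y$ makes $\varphi_{r+1}(\alpha)[m,y]$ true for all $r<\ell$ at once. Then all labels of $\beta$ are true. Both nodes are live, so $L_\beta=L_\alpha\setminus\{u(\alpha,m),v(\beta)\}$. ∎

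### 7.2 Finite Overlap Computes the Jumps

We need a standard coding fact, and include its proof.

**Lemma 19.** *For every $h\ge1$ there is a $\Pi_{h-1}$ formula $P(q,m)$ with two properties. For each $q$, at most one $m$ satisfies it. Every function $g$ such that $P(q,m)$ implies $m\le g(q)$ computes $\emptyset^{(h)}$.*

*Proof.* We first show that, for $j\ge1$, every $\Sigma_j$ relation can be written with a $\Pi_{j-1}$ matrix having at most one witness. For $j=1$, require the witness to be least.

For $j>1$, write the relation as $\exists y\,Q(n,y)$ with $Q\in\Pi_{j-1}$. By induction, $\neg Q(n,y)$ is equivalent to $\exists w\,Q'(n,y,w)$, where $Q'\in\Pi_{j-2}$ and $w$ is unique. As the new witness, use the code of a tuple $(y,w_1,\dots,w_{y-1})$ such that $Q(n,y)$ holds and $Q'(n,y',w_{y'})$ holds for all $y'<y$. This condition is $\Pi_{j-1}$. It forces $y$ to be least, and it determines the rest of the tuple.

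For $j\in[h]$, let $P_j(n,m)$ be such a matrix for "$n\in\emptyset^{(j)}$". Define $P(\langle j,n\rangle,m)$ to be $P_j(n,m)$ for $j\le h$, and false otherwise. If $g$ bounds the witnesses, then
$$n\in\emptyset^{(j)}\iff \exists m\le g(\langle j,n\rangle)\ P_j(n,m).$$
Since $\emptyset^{(j-1)}$ decides $P_j$, induction on $j$ shows that $g$ computes $\emptyset^{(h)}$. ∎

Now put $\ell=k$ and $h=2k-1+\varepsilon$, so that level-$k$ formulas are the $\Pi_{h-1}$ formulas. Let $\mathcal H_{k,\varepsilon}$ be the family of Section 7.1, with $R$ trivially true and $P$ taken from Lemma 19.

**Theorem 20 (A Hardest Family).** *The family $\mathcal H_{k,\varepsilon}$ satisfies the $k$-Angluin condition, and each of its assignments of finite overlap computes $\emptyset^{(h)}$.*

*Proof.* For the first part, Claim 16(3) handles the nodes that are not live. For a live $\alpha$, let
$$T=\{u(\alpha,m):P(q(\alpha),m)\},$$
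which has at most one element. Suppose $T\subseteq L_\gamma\subsetneq L_\alpha$. By Claim 16, $\gamma$ is a live descendant of $\alpha$, reached through a child at a distance $m$ for which $P(q(\alpha),m)$ is false. So $\varphi_k(\gamma)$ is false, and Claim 17 gives $\Psi(L_\gamma,k-1)$. Hence $T$ is a $k$-witness for $L_\alpha$.

For the second part, let $(T_\alpha)$ be an assignment that does not compute $\emptyset^{(h)}$. We build sequences $s_1,s_2,\dots$ and nodes $\alpha_1,\alpha_2,\dots$. Writing $D_b=T_{\alpha_1}\cup\dots\cup T_{\alpha_{b-1}}$, we maintain the following.

> **Invariant.** For every $q$, the sequence $s_b{}^\frown q$ is a sound node whose language contains $D_b$.

The empty sequence $s_1$ satisfies this, since all roots are sound. Given $s_b$, define
$$g(q)=\big\|D_b\cup T_{s_b{}^\frown q}\big\| .$$
The function $g$ is computable from the assignment, so it does not compute $\emptyset^{(h)}$. By Lemma 19, there are $q$ and $m>g(q)$ such that $P(q,m)$ is true. Put $\alpha_b=s_b{}^\frown q$. Take $y$ from Claim 18, and put $s_{b+1}=\alpha_b{}^\frown(m,y)$.

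The set $D_{b+1}=D_b\cup T_{\alpha_b}$ lies in $L_{\alpha_b}$ and contains no string of weight $m$. By Claim 18, it lies in the language of every node $s_{b+1}{}^\frown q'$, and all these nodes are sound. So the invariant is maintained.

Each $\alpha_{b+1}$ is a sound child of $\alpha_b$, so the languages $L_{\alpha_b}$ strictly decrease. For $a\le b$ we have
$$T_{\alpha_a}\subseteq L_{\alpha_b}\subseteq L_{\alpha_a}.$$
Thus $L_{\alpha_b}$ is covered by $b$ nodes with distinct languages. Since $b$ is arbitrary, the overlap is infinite. ∎

*Proof of Theorem 2.* Take $\varepsilon=1$ and $h=2k$ for general indexed families. Take $\varepsilon=0$ and $h=2k-1$ for families with decidable inclusion.

Suppose $X'\ge_T\emptyset^{(h)}$. By Proposition 11, every family in question has an $X'$-computable assignment of overlap at most $k$. Lemma 10 and Theorem 1 then give (b). Clearly (b) implies (c).

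Finally, suppose an $X$-computable $K$-list identifier identifies $\mathcal H_{k,\varepsilon}$. Theorem 15 gives an $X'$-computable assignment of overlap at most $K$. By Theorem 20, $X'\ge_T\emptyset^{(h)}$. ∎

**Remark 21 (Every Finite Gap Occurs).** For $K\ge k$, restrict $\mathcal H_{k,1}$ to the nodes of depth at most $K$, where roots have depth $1$. By Proposition 11, this subfamily still satisfies the $k$-Angluin condition. By Claim 16(1), empty tell-tales have overlap at most $K$. On the other hand, the construction of $\alpha_1,\dots,\alpha_K$ above shows that every $\emptyset'$-computable assignment has overlap at least $K$. So the least list size achievable by an algorithm is exactly $K$.

### 7.3 Complexity of the Condition

*Proof of Theorem 4.* It is a $\Pi_2$ property of a program that it decides a family of non-empty languages. By the proof of Proposition 11, the statement $\forall i\,\Psi(L_i,k)$ is $\Pi_{2k+2}$. This gives the upper bound.

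For hardness, write a given $\Pi_{2k+2}$ property of $n$ as $\forall q\,\neg R_n(q)$, with $R_n\in\Pi_{2k+1}$. Apply Section 7.1 with $\varepsilon=1$, $\ell=k+1$, $R=R_n$, and $P$ trivially true. A program for the resulting family is computable from $n$.

If the property holds, then $\varphi_{k+1}(\alpha)$ is false at every node. Claims 16(3) and 17 give the $k$-Angluin condition.

If the property fails, some root is sound. We show by induction on $K$ that $\Psi(L_\alpha,K)$ fails for every sound $\alpha$. The case $K=0$ holds by definition. For $K\ge1$ and finite $T\subseteq L_\alpha$, Claim 18 with $m>\|T\|$ gives a sound child $\beta$ with $T\subseteq L_\beta\subsetneq L_\alpha$. Since $\Psi(L_\beta,K-1)$ fails, $T$ is not a $K$-witness. ∎

## 8 List Identification with Grammars

*Proof of Theorem 3.* Let $\mathcal C$ be an indexed family and put $Z=X\oplus\emptyset'$. We first prove the analogue of Theorem 1. Theorem 15 and Lemma 10 show that (a) implies (b), and (c) implies (a) as before. It remains to derive (c) from a $Z$-enumerable assignment $T$ of overlap at most $k$.

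Fix an oracle machine that enumerates $T$ from $Z$, and a computable enumeration $(\emptyset'_s)_s$ of $\emptyset'$. Let $T_i^{t,s}$ be the set that the machine lists for index $i$ within $t$ steps, using the oracle $X\oplus\emptyset'_s$. We adopt the usual convention that such a run queries only numbers up to $t$. Two facts follow.

- **(G1)** For each $i$ there is $t_i$ such that $T_i\subseteq T_i^{t,s}$ whenever $s\ge t\ge t_i$. Indeed, the true run lists all of $T_i$ after finitely many queries, and $\emptyset'_s$ eventually answers these correctly.
- **(G2)** For each $i$ and $t$, we have $T_i^{t,s}\subseteq T_i$ for all large $s$.

Fix $r\in[k]$ and a time $t$. For $s\ge t$, call $i\le t$ *$s$-active* if it is $t$-first and $T_i^{t,s}\subseteq S_t\subseteq L_i$. If fewer than $r$ indices are $s$-active, put $V_s=\emptyset$. Otherwise, let $c$ be the $r$-th smallest of them, and put
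$$V_s=[s]\cap\bigcap\{L_j: j\le c,\ S_t\subseteq L_j\}.$$
The identifier $\mathcal A_r$ outputs a grammar for $\bigcup_{s\ge t}V_s$. This grammar needs only the finite data $t$, $S_t$ and $X\cap[t]$, so $\mathcal A_r$ is $X$-computable.

Let the target $L$ have first index $z$, and let $r=|B(L)|$, with $B(L)$ defined as in Section 5. On any enumeration of $L$, every large $t\ge z$ has the following properties for all $i\le z$:

- $t\ge t_i$, and $i$ is $t$-first if it is first;
- $S_t\subseteq L_i$ if and only if $L\subseteq L_i$;
- $T_i\subseteq S_t$ if $i\in B(L)$.

Fix such a $t$. By (G1), for every $s\ge t$, each $s$-active index $i\le z$ belongs to $B(L)$. So fewer than $r$ of the $s$-active indices are smaller than $z$. Hence $c\ge z$ whenever $c$ is defined, and so $V_s\subseteq L_z=L$ for every $s\ge t$.

By (G2), for all large $s$ every member of $B(L)$ is $s$-active. Then $c=z$ and $V_s=L\cap[s]$. The grammar therefore enumerates exactly $L$. So $\mathcal A_r$ identifies $\{L\in\mathcal C:|B(L)|=r\}$, which proves (c).

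For the analogue of Theorem 2, let $h$ and $\varepsilon$ be as in its proof. If $Z'\ge_T\emptyset^{(h)}$, then Proposition 11 and Lemma 10 give a $Z$-enumerable assignment of overlap at most $k$, and the construction above applies. Conversely, an $X$-computable grammar identifier for $\mathcal H_{k,\varepsilon}$ with any finite list size yields $Z'\ge_T\emptyset^{(h)}$, by Theorems 15 and 20. ∎

The family of automata promised in Section 1.1 is $\mathcal H_{2,0}$. There $h=3$, and $\emptyset''$ does not compute $\emptyset'''$.

## 9 List Identification Rates

*Proof of Theorem 5.* Suppose the conditions of Theorem 1 hold, and use the identifier $(\mathcal A_1,\dots,\mathcal A_k)$ of Section 5. Take $t_0$ and $G$ from Claim 12 for the target $L$. For $t\ge t_0$, the list can be wrong only if the sample misses an element of $G$. This has probability at most $\sum_{x\in G}e^{-t\mathcal D(x)}$. The finitely many earlier times are absorbed into $c_1$.

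Conversely, let $\mathcal A$ be an $X$-computable $k$-list identifier. Suppose its error probability has limit superior less than $1/(k+1)$ for every $L\in\mathcal C$ and every valid distribution. We construct an $X$-computable identifier that succeeds on all enumerations.

Let $x_1,x_2,\dots$ enumerate $L$, which has first index $z$. Let $J_1,\dots,J_t$ be independent, with $\Pr[J_a=j]=2^{-j}$. Then $x_{J_1},\dots,x_{J_t}$ is an i.i.d. sample from a fixed distribution that is valid for $L$. Let $f_t(e)$ be the least $i$ with $L_i\cap[t]=L_e\cap[t]$, and define
$$p_t(i)=\Pr\Big[\max_aJ_a\le t,\ \text{and } f_t(e)=i\text{ for some entry }e\text{ of }\mathcal A(x_{J_1},\dots,x_{J_t})\Big].$$
The function $p_t$ is rational-valued and finitely supported, and $X$ computes it from $x_1,\dots,x_t$. Also $\sum_ip_t(i)\le k$. So at most $k$ indices satisfy $p_t(i)>k/(k+1)$, and we output all of them, padding the list if necessary.

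Once $z$ is $t$-first, $f_t$ sends every index of $L$ to $z$. From then on, $1-p_t(z)$ is at most the error probability of $\mathcal A$ on $t$ samples plus $t2^{-t}$. Hence $p_t(z)>k/(k+1)$ for all large $t$, and condition (a) of Theorem 1 holds. ∎
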